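# APPROXIMATION THRESHOLDS FOR ROBUST CONIC QUADRATIC OPTIMIZATION AND CONCAVE UTILITY MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Gómez approximate the maximum of $c'x+g(d'x)$ over the vertices of a polytope, and derive a 5/4-approximation for robust conic quadratic optimization. We determine how far their ratios can be improved in three settings. For robust 0-1 minimization with nonnegative data, a budget on single-item deviations and a linear optimization oracle, the threshold is an explicit constant $\rho^*\approx1.0377$: every larger ratio is attainable in polynomial time, and every smaller one is NP-hard. When the scenarios are the vertices of a general 0-1 polytope, beating 5/4 by a constant can require semidefinite formulations of superpolynomial size. For utility maximization, beating 4/5 (square root) or 1/2 (exponential, logarithmic and logit utilities) by a constant is NP-hard. All three lower bounds hold on explicit 0-1 polytopes with polynomial-size extended formulations. They come from a linear program each of whose vertices is either integral or highly fractional.

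**Keywords:** robust optimization, mean-risk, inapproximability, extended formulations, conic quadratic optimization.

## 1. Introduction

Let $V_X$ be the vertex set of a polytope $X$, and let $g$ be monotone and concave. Atamtürk and Gómez (2017) study the problem

$$\max_{x\in V_X}\ c'x+g(d'x). \tag{1}$$

When both terms are nonnegative, their rounding algorithm has ratio 1/2 in general and 4/5 for the square root. They apply this result to the robust objective

$$R(z)=\max_{x\in V_X}\ c_0'z+\sum_i(c_i'z)x_i+\sqrt{z'Q_0z+\sum_i(z'Q_iz)x_i}, \tag{2}$$

in which event $i$ adds $c_i\ge0$ to the mean and $Q_i\succeq0$ to the covariance. Replacing $V_X$ by $X$ gives a function $\bar R$ with a small conic quadratic formulation, and $R\le\bar R\le\frac54R$ when the means are nonnegative. Their examples show that the relaxation gaps are tight, but do not exclude better algorithms or formulations.

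A basic case of (2) has binary decisions $z\in Z\subseteq\{0,1\}^I$, diagonal covariances, and at most $k\ge1$ events, each affecting one item:

$$\min_{z\in Z}R(z),\qquad R(z)=\max_{S\subseteq\operatorname{supp}(z),\,|S|\le k}\ c'z+\hat c(S)+\sqrt{d'z+\hat d(S)}. \tag{3}$$

Here $c,d,\hat c,\hat d\ge0$ are rational and $\hat c(S)=\sum_{i\in S}\hat c_i$. Suppose that linear optimization over $Z$ is easy. Then (3) is polynomially solvable without the square root (Bertsimas and Sim 2003), and has a fully polynomial approximation scheme without the deviations (Nikolova 2010).

We say that polytopes $X_n$ have *compact formulations* if a linear system that projects onto $X_n$ can be written down in time polynomial in $n$. We prove three results.

1. The approximation threshold of (3) is
$$\rho^*=\Big(1-\max_{0\le t\le1}\psi(t)\Big)^{-1}\approx1.0377,\qquad \psi(t)=\frac{t^2(1-t)}{2+\sqrt{3+2t}}. \tag{4}$$
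Every fixed ratio above $\rho^*$ is attainable in polynomial time with a linear optimization oracle. Every fixed ratio below it is NP-hard, even if $k=1$ and $\operatorname{conv}(Z)$ has a compact formulation (Propositions 6 and 7).

2. For each $\rho<5/4$ there are instances of (2), on 0-1 polytopes $X_n$ with compact formulations, whose $\rho$-approximate semidefinite formulations all have size $2^{\Omega(n)}$. No complexity assumption is needed (Proposition 5).

3. For every continuous, nonnegative, nondecreasing, concave and non-affine $g$ on $\mathbb R_+$, improving the guarantee of the rounding algorithm by a constant is NP-hard. This holds with $c,d\ge0$ on down-monotone 0-1 polytopes with compact formulations (Proposition 4).

In each lower bound the polytopes are fixed once $g$ and the target ratio are chosen. Only the objective varies with the instance.

**Connections to earlier lower bounds.** Lee et al. (2011) prove an oracle lower bound for nonlinear bicriteria optimization by hiding a balanced set among unbalanced ones, and we borrow this idea. Halffmann et al. (2017) prove hardness for a bicriteria problem in which weighted sums of the two given objectives are easy. Manurangsi (2018) obtains, for bipartite stable sets, a gap like our Proposition 3 with $\lambda=1/2$, assuming the Small Set Expansion Hypothesis. On the positive side, Gómez and Xie (2022) obtain the ratio 5/4 for a related perspective relaxation. We know of no earlier matching lower bounds for 0-1 polytopes with compact formulations that assume only $\mathrm P\ne\mathrm{NP}$.

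Dobzinski and Vondrák (2012) use list-decodable codes to turn oracle bounds into computational ones. We need more, namely a small linear program whose projection is exactly integral. We combine the low-degree encoding of Babai et al. (1991) with local distributions in the style of Sherali and Adams (1990). The principle that a relaxation which certifies the distance of a code can also list decode it appears in Jeronimo et al. (2023). Proposition 1 gives an exact statement of this kind about vertices.

Section 2 constructs the polytopes. Section 3 derives the lower bounds for (1) and (2), Section 4 determines the threshold of (3), and Section 5 concludes.

## 2. A family of 0-1 polytopes

Fix an integer $r\ge2$, a dyadic rational $\lambda\in(0,1)$ and a rational $\delta\in(0,1)$. Throughout, $n$ is large in terms of these constants.

### 2.1. A local relaxation

Let $m$ be the least integer with $m^m\ge n$. Let $\mathbb F$ be the field whose order $q$ is the power of two in $[m^3,2m^3)$. Since $m^m<3mn$, the number $q^m\le m^{4m}$ is polynomial in $n$. Put $\eta=m^2/q\le 1/m$, which tends to zero.

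Choose $H\subseteq\mathbb F$ with $|H|=m$, and distinct points $h_1,\dots,h_n\in H^m$. For $w\in\{0,1\}^n$, let $P_w:\mathbb F^m\to\mathbb F$ be the polynomial of degree less than $m$ in each variable that equals $w_i$ at $h_i$ and vanishes on the rest of $H^m$.

A *line* is an axis-parallel line in $\mathbb F^m$, and a *window* is a union of at most $r+1$ lines. For a window $W$, let $\Sigma_W$ be the set of restrictions $P_w|_W$. This set is the $\mathbb F_2$-span of $n$ known functions and has at most $q^{m(r+1)}$ elements. Hence all windows and all sets $\Sigma_W$ can be listed in polynomial time.

Let $L$ be the set of families $\mu=(\mu_W)$ such that $\mu_W$ is a probability distribution on $\Sigma_W$, and any two distributions $\mu_W,\mu_{W'}$ have the same marginal on $W\cap W'$. Thus $L$ is a polytope defined by nonnegativity and polynomially many equations. Each $w$ gives a point $\mu^w\in L$ consisting of the point masses at $P_w|_W$.

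We write $\sigma$ for a sample from one of the distributions $\mu_W$. An event involving only the points of one window has a well-defined probability, whichever window containing those points is used. Define

$$\kappa(p)=\sum_{a\in\mathbb F}\Pr[\sigma(p)=a]^2,\qquad \bar\kappa(\mu)=\mathbb E_p\,\kappa(p),$$

where $\mathbb E_p$ averages over $p\in\mathbb F^m$.

### 2.2. Vertices of the relaxation

Consider any family of distributions of functions $\tau:W\to\mathbb F$, one for each window, with consistent marginals. Suppose that $\tau$ always has degree less than $m$ on each line in $W$. For sets lying in a common window, put

$$\pi(S)=\Pr[\tau|_S=0],\qquad \Delta(S,S')=\Pr[\tau|_S=0,\ \tau|_{S'}\ne0].$$

Any three lines lie in a window. Therefore, for points or lines $S,S',S''$,

$$\Delta(S,S'')\le\Delta(S,S')+\Delta(S',S''). \tag{5}$$

**Lemma 1.** *For every line $\ell$ and every union $U$ of at most $r$ lines,*

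$$\text{(i)}\ \ \mathbb E_p\,\Delta(p,\ell)\le\eta,\qquad\quad\text{(ii)}\ \ \pi(U\cup\ell)\ge\mathbb E_p\,\pi(U\cup p)-\eta.$$

*Proof.* Number the coordinates so that $\ell$ has direction $m$, and draw $p_1\in\mathbb F^m$ uniformly. For $j<m$, let $\ell_j$ be the line through $p_j$ in direction $j$, and let $p_{j+1}\in\ell_j$ have the same $j$-th coordinate as the points of $\ell$. Then $p_m$ lies on $\ell_m:=\ell$.

Given $\ell_j$, the point $p_j$ is uniform on $\ell_j$. A nonzero polynomial of degree less than $m$ has fewer than $m$ roots, so $\mathbb E\,\Delta(p_j,\ell_j)\le m/q$. Since $\Delta(\ell_j,p_{j+1})=0$, repeated use of (5) gives $\Delta(p_1,\ell)\le\sum_j\Delta(p_j,\ell_j)$, which proves (i).

For (ii), chain the inequalities

$$\pi(U\cup p_j)\le\pi(U\cup\ell_j)+\Delta(p_j,\ell_j),\qquad \pi(U\cup\ell_j)\le\pi(U\cup p_{j+1}),$$

and take expectations. □

**Proposition 1.** *Every vertex $\mu$ of $L$ either equals some $\mu^w$ or satisfies $\bar\kappa(\mu)\le4\sqrt{r\eta}$.*

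*Proof.* Suppose that $\bar\kappa>4\sqrt{r\eta}$. We find $w$ such that the support of $\mu^w$ is contained in that of $\mu$. Then $\mu\pm\epsilon(\mu^w-\mu)\in L$ for small $\epsilon>0$, which forces $\mu=\mu^w$.

*Step 1: a reference point.* Let $\Delta$ refer to $\tau=\sigma-\sigma'$, where $\sigma,\sigma'$ are independent samples on the same window. Let $o\in\mathbb F^m$ minimize $\kappa$. Lemma 1(i), applied to a line through $o$, gives $\mathbb E_p\Delta(p,o)\le\eta$. Moreover,

$$\Delta(p,o)-\Delta(o,p)=\kappa(p)-\kappa(o)\ge0.$$

Hence $\mathbb E_p\Delta(o,p)\le\eta$ and $\kappa(o)\ge\bar\kappa-\eta$. Averaging (5) over a middle point $p$ now yields

$$\Delta(o,\ell)\le2\eta\quad\text{for every line }\ell. \tag{6}$$

*Step 2: decoding.* Let $a$ be a most likely value of $\sigma(o)$, and let $\theta$ be its probability. Then $\theta\ge\kappa(o)>3\sqrt{r\eta}$, so

$$\zeta:=2\eta/\theta^2<2/(9r).$$

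By (6), two independent samples conditioned on $\sigma(o)=\sigma'(o)=a$ agree on a given line $\ell$ with probability at least $1-\zeta$. Therefore some function $f_\ell$ satisfies

$$\Pr[\sigma|_\ell=f_\ell\mid\sigma(o)=a]\ge1-\zeta. \tag{7}$$

Because $\zeta<1/2$, these functions agree wherever two lines meet. They define a function $f:\mathbb F^m\to\mathbb F$.

Each $f_\ell$ belongs to $\Sigma_\ell$. Thus $f$ has degree less than $m$ on every line, is binary at the points $h_i$, and vanishes on the rest of $H^m$. Put $w_i=f(h_i)$. Then $f-P_w$ vanishes on $H^m$, hence on $\mathbb F\times H^{m-1}$, and, continuing coordinate by coordinate, everywhere. So $f=P_w$.

*Step 3: every window supports $P_w$.* Let $\pi$ refer to $\tau=\sigma-P_w$, while $\Delta$ keeps its meaning from Step 1. By (7), every point $p$ and line $\ell'$ satisfy

$$\pi(p\cup\ell')\ge\theta(1-2\zeta).$$

Put $\xi(p)=\Pr[\sigma(p)=P_w(p),\ \sigma(o)\ne a]$. Consider two samples that both equal $P_w(p)$ at $p$, exactly one of which equals $a$ at $o$. This event shows that

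$$\Delta(p,o)\ge2\xi(p)\theta(1-\zeta)\ge\theta\xi(p).$$

Since $\pi(p)\le\theta+\xi(p)$, we obtain $\mathbb E_p\pi(p)\le\theta+\eta/\theta=\theta(1+\zeta/2)$.

Write an arbitrary window as $W=U\cup\ell$, where $U=\ell^1\cup\dots\cup\ell^r$ and repetitions are allowed. The union bound gives

$$\pi(U\cup p)\ge\pi(p)-\sum_{i=1}^r\big(\pi(p)-\pi(p\cup\ell^i)\big)\ge r\theta(1-2\zeta)-(r-1)\pi(p).$$

By Lemma 1(ii) and $\eta\le\theta\zeta/2$, we conclude that $\pi(W)\ge\theta(1-5r\zeta/2)>0$. □

### 2.3. Absorbing the fractional vertices

Let $\mathcal E$ be the set of functions $e:\{0,1\}^n\to\{0,1\}$ that depend on at most $r$ variables. Let $J=\mathbb F^m\times\mathbb F\times\mathbb F$ and $N=|J|$, and fix $T\subseteq\mathbb F$ with $|T|=\lambda q$. Our polytope has variables $x=(u,v)\in\mathbb R^{\mathcal E\times J}\times\mathbb R^J$.

For $\mu\in L$, define $x(\mu)$ by setting, for $j=(p,s,t)$,

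$$v_j=\Pr[s\sigma(p)+t\in T],\qquad u_{ej}=\Pr\big[e(\sigma(h_1),\dots,\sigma(h_n))=1,\ s\sigma(p)+t\notin T\big].$$

These events involve at most $r+1$ points, so $x(\mu)$ is well defined and linear in $\mu$. Note that $u_{ej}\le1-v_j$.

Let $Y_0$ consist of the points with

$$v\in[0,1]^J,\qquad u_{ej}=1-v_j\ \text{ for all }e,j,\qquad \sum_jv_j\le\lfloor\delta N\rfloor.$$

Define $Y_1$ in the same way, with $\sum_j(1-v_j)\le\lfloor\delta N\rfloor$ as the last constraint. Both are 0-1 polytopes. Finally, let

$$X_n=\{x\ge0:\ x\le y\text{ for some }y\in\operatorname{conv}(Y_0\cup Y_1\cup x(L))\}.$$

**Proposition 2.** *For large $n$, the sets $X_n$ are down-monotone 0-1 polytopes with compact formulations. Their vertices are the binary vectors dominated by a vertex of $Y_0$, a vertex of $Y_1$, or a point $x(\mu^w)$.*

*Proof.* The formulation follows from the disjunctive construction of Balas (1998).

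Let $X'$ be the convex hull of the binary vectors in the statement. It is down-monotone and contained in $X_n$, and it contains $Y_0$, $Y_1$ and every $x(\mu^w)$. By Proposition 1, it remains to show that $(u,v)=x(\mu)$ lies in $X'$ whenever $\bar\kappa(\mu)\le4\sqrt{r\eta}$.

For uniform $(s,t)$, the elements $sa+t$ with $a\in\mathbb F$ are uniform and pairwise independent. Hence, for uniform $j\in J$, the number $v_j$ has mean $\lambda$ and variance $\lambda(1-\lambda)\bar\kappa$. Write $v=(1-\lambda)v^0+\lambda v^1$, where

$$v^0_j=\frac{\max\{v_j-\lambda,0\}}{1-\lambda}\in[0,1],\qquad v^1_j=\frac{\min\{v_j,\lambda\}}{\lambda}\in[0,1].$$

By the Cauchy–Schwarz inequality, the averages of $v^0_j$ and $1-v^1_j$ are at most $\sqrt{\bar\kappa}/(1-\lambda)$ and $\sqrt{\bar\kappa}/\lambda$, respectively. Both are below $\lfloor\delta N\rfloor/N$ for large $n$. Thus $v^0$ and $v^1$ extend to points $y^0\in Y_0$ and $y^1\in Y_1$. Since $u_{ej}\le1-v_j$, we have $x(\mu)\le(1-\lambda)y^0+\lambda y^1$, and so $x(\mu)\in X'$. □

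Let $\Omega$ be the simplex of probability vectors on $\mathcal E$. For $\omega\in\Omega$, put $\operatorname{val}_\omega(w)=\sum_e\omega_e\,e(w)$ and $\operatorname{opt}(\omega)=\max_w\operatorname{val}_\omega(w)$. The linear functions

$$A_\omega(x)=\frac1N\sum_{e,j}\omega_eu_{ej},\qquad B(x)=\frac1N\sum_jv_j$$

have nonnegative coefficients that sum to one. Proposition 2 immediately gives the following.

**Corollary 1.** *The vertex $x(\mu^w)$ has $A_\omega=(1-\lambda)\operatorname{val}_\omega(w)$ and $B=\lambda$. Every vertex of $X_n$ with $\min\{A_\omega,B\}>\delta$ satisfies $A_\omega\le(1-\lambda)\operatorname{opt}(\omega)$ and $B\le\lambda$.*

## 3. Complexity

A *parity system* is a list of equations over $\mathbb F_2$, each in three of the variables $w_i$. We identify it with the uniform distribution on its equations. Håstad (2001) proves that, for each $\epsilon>0$, it is NP-hard to distinguish parity systems with optimum at least $1-\epsilon$ from those with optimum at most $1/2+\epsilon$.

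**Proposition 3.** *For all $\lambda$ and $\delta$ there is an $r$ such that, given $n$ and $\omega\in\Omega$, it is NP-hard to distinguish the following cases.*

*(Y) Some vertex of $X_n$ has $A_\omega\ge1-\lambda-\delta$ and $B=\lambda$.*

*(N) Every vertex of $X_n$ has $\min\{A_\omega,B\}\le\delta$.*

*Proof.* Choose $l$ with $(2/3)^l\le\delta$, and put $r=3l$ and $\epsilon=\min\{1/6,\delta/l\}$. Given a parity system, let $\omega$ be the distribution of the conjunction of $l$ independently drawn equations. This raises the value of every assignment to the power $l$. Håstad's two cases become $\operatorname{opt}(\omega)\ge1-\delta$ and $\operatorname{opt}(\omega)\le\delta$. Now apply Corollary 1. □

### 3.1. Utility maximization

Let $g:\mathbb R_+\to\mathbb R_+$ be continuous, nondecreasing, concave and not affine. Define

$$\gamma(g)=\sup_{b>0,\ 0<\lambda<1}\frac{g(\lambda b)-\lambda g(b)-(1-\lambda)g(0)}{g(b)}. \tag{8}$$

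For $c,d\ge0$ and $X$ in the nonnegative orthant, the algorithm of Atamtürk and Gómez (2017) has ratio $1/(1+\gamma(g))$. This is their Lemma 1 with lower endpoint zero, whose proof also works with one-sided derivatives.

**Proposition 4.** *For every $\alpha>1/(1+\gamma(g))$ there are $r,\lambda,\delta$ such that it is NP-hard to approximate (1) within ratio $\alpha$ on the polytopes $X_n$, with $c,d\ge0$.*

*Proof.* Choose a rational $b$ and a dyadic $\lambda$ for which the quotient $\gamma'$ in (8) satisfies $\alpha(1+\gamma')>1$. Choose a rational $a\ge0$ within $\delta$ of $g(b)-g(0)$. Set $c'x=aA_\omega(x)$ and $d'x=bB(x)$.

In case (Y), the optimum is at least $a(1-\lambda-\delta)+g(\lambda b)$, which tends to $(1+\gamma')g(b)$ as $\delta\to0$. A vertex with $\min\{A_\omega,B\}\le\delta$ has value at most $\max\{a+g(\delta b),\ \delta a+g(b)\}$, which tends to $g(b)$.

For small $\delta$, an $\alpha$-approximate vertex therefore has $\min\{A_\omega,B\}>\delta$ in case (Y). No such vertex exists in case (N). □

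**Example.** The square root has $\gamma=\max_\lambda(\sqrt\lambda-\lambda)=1/4$, so its threshold is 4/5. The functions $1-e^{-t}$, $\ln(1+t)$ and $t/(1+t)$ vanish at zero and satisfy $g(\lambda b)/g(b)\to1$ as $b\to\infty$. Each has $\gamma=1$ and threshold 1/2.

### 3.2. Robust conic formulations

Take $r=3$ and $\lambda=1/4$. In (2), let $X=X_n$, let $z$ range over the simplex $\Omega$, and set $c_0=0$ and $Q_0=0$. Event $u_{ej}$ adds $1/N$ to the $e$-th entry of the mean. Event $v_j$ adds $\mathbf 1\mathbf 1'/N$ to the covariance. Then

$$R(z)=\max_{x\in V_{X_n}}A_z(x)+\sqrt{B(x)}. \tag{9}$$

A *$\rho$-approximate formulation of size $s$* is a set $K\subseteq\Omega\times\mathbb R$ that is an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices, and that satisfies, for all $z\in\Omega$,

$$t\ge\rho R(z)\ \Longrightarrow\ (z,t)\in K\ \Longrightarrow\ t\ge R(z).$$

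Linear and conic quadratic formulations are special cases. The construction of Atamtürk and Gómez (2017, Section 5.3), applied to the compact formulation of $X_n$, has polynomial size and $\rho=5/4$.

The *psd rank* of a matrix $M$ is the least order of positive semidefinite matrices with $M_{zw}=\langle Y_z,C_w\rangle$. We use the following result of Pelleriti and Pokutta (2026, Main Theorem 3(i)), stated in its factorization form.

> For fixed $\beta\in(2/3,1)$, consider the matrix $(\beta-\operatorname{val}_z(w))$, whose rows are the parity systems $z$ on $n$ variables with $\operatorname{opt}(z)\le2/3$ and whose columns are the $w\in\{0,1\}^n$. Its psd rank is $2^{\Omega(n)}$.

**Proposition 5.** *For every $\rho\in[1,5/4)$ there is a $\delta$ such that every $\rho$-approximate formulation of (9) has size $2^{\Omega(n)}$.*

*Proof.* Choose $\delta$ so that $t_0:=\rho(1+\sqrt\delta)<5/4$. By Corollary 1,

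$$R(z)\ge\tfrac12+\tfrac34\operatorname{val}_z(w)\quad\text{for all }z,w,\qquad\quad R(z)\le1+\sqrt\delta\quad\text{if }\operatorname{opt}(z)\le2/3.$$

Thus $t-\frac12-\frac34\operatorname{val}_z(w)$ is a nonnegative affine function on $K$ for each $w$. Also, $(z,t_0)\in K$ whenever $\operatorname{opt}(z)\le2/3$.

We now use the factorization argument of Gouveia et al. (2013). After passing to a face of the semidefinite cone, we may assume that the affine section contains a positive definite matrix. By strong duality, the function belonging to $w$ equals $\langle Y,C_w\rangle+a_w$ at every matrix $Y$ of the section, for some $C_w\succeq0$ and $a_w\ge0$.

Let $Y_z\succeq0$ be a preimage of $(z,t_0)$, and put $\beta=\frac43(t_0-\frac12)\in(2/3,1)$. Then

$$\tfrac34\big(\beta-\operatorname{val}_z(w)\big)=\langle Y_z,C_w\rangle+a_w.$$

The matrix above therefore has psd rank at most $s+1$. □

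*Remark 1.* The exponential rank bound is from a recent preprint. A superpolynomial bound, and hence a superpolynomial version of Proposition 5, already follows from Lee et al. (2015, Theorem 1.6 and Proposition 1.13) and the parity lower bound of Schoenebeck (2008).

## 4. Approximation analysis for budgeted uncertainty

In this section $X$ is the uniform matroid polytope, given by $0\le x\le\mathbf 1$ and $\sum_ix_i\le k$.

### 4.1. Large budgets

**Lemma 2.** *If $c_i'z\ge0$ for all $i$, including $i=0$, then $\bar R(z)\le(1+1/k)R(z)$.*

*Proof.* The maximum defining $\bar R(z)$ is attained on an edge of $X$ (Atamtürk and Gómez 2017, Proposition 5). A point on an edge has at most two fractional coordinates, so its support $S$ has at most $k+1$ elements. By monotonicity, $\bar R(z)\le f(S)$, where $f(S)$ is the objective in (2) when the events in $S$ occur.

If $|S|\le k$, we are done. Otherwise, delete a uniformly random element of $S$. In expectation, the linear term and the radicand each retain at least a fraction $k/(k+1)$ of their values. So does the square root, because $\sqrt t\ge t$ on $[0,1]$. Hence $R(z)\ge\frac k{k+1}f(S)$. □

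*Remark 2.* Under the same sign condition, budgeted uncertainty admits $(1+\epsilon)$-approximate conic quadratic formulations of polynomial size for fixed $\epsilon$. Use $\bar R$ if $k\ge1/\epsilon$, and list the scenarios otherwise. Proposition 5 therefore cannot hold for the uniform matroid.

### 4.2. An inequality in the plane

For a finite nonempty set $\mathcal A\subseteq\mathbb R_+^2$, define on $\mathbb R^2_+$ the function

$$F(a,b)=a+\max_{(\alpha,\beta)\in\mathcal A}\big(\alpha+\sqrt{b+\beta}\big).$$

This is the robust cost of a solution with nominal mean $a$, nominal variance $b$, and possible deviations $\mathcal A$. The constant $\rho^*$ measures how far $F$ can be from quasi-concave.

**Lemma 3.** *(i) If $y$ lies on the segment between $y_1,y_2\in\mathbb R_+^2$, then $\min\{F(y_1),F(y_2)\}\le\rho^*F(y)$.*

*(ii) There are $a,b,\alpha,\beta>0$ and $\lambda\in(0,1)$ such that, for $\mathcal A=\{(\alpha,0),(0,\beta)\}$,*

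$$F(a,0)\ge1,\qquad F(0,b)\ge1,\qquad F(\lambda a,(1-\lambda)b)=1/\rho^*.$$

*Proof.* (i) Since $F$ is nondecreasing, we may assume that $y_1,y_2$ are incomparable and that $y$ lies strictly between them. Subtract their coordinatewise minimum from all three points, and add it to each element of $\mathcal A$. This reduces to

$$y_1=(a,0),\qquad y_2=(0,b),\qquad y=((1-t^2)a,\ t^2b),\qquad 0<t<1.$$

Scale all means by one factor and all variances by its square, so that $\min\{F(y_1),F(y_2)\}=1$.

Put $s=t\sqrt b$ and $G=F(0,s^2)\ge s$. Then $F(y)=(1-t^2)a+G$, so we may assume that $G<1$. Every $(\alpha,\beta)\in\mathcal A$ satisfies $\alpha+\sqrt{s^2+\beta}\le G$. Concavity and squaring give, respectively,

$$\alpha+\sqrt{b+\beta}\le G+\sqrt b-s,\qquad (\alpha+\sqrt\beta)^2+s^2\le G^2.$$

Consequently,

$$1\le G+s\,\frac{1-t}t,\qquad 1\le a+\sqrt{G^2-s^2}. \tag{10}$$

The first inequality and $s\le G$ imply $G\ge t$. Write $G=t+(1-t)\xi$ with $0\le\xi<1$. The first inequality then reads $s\ge t(1-\xi)$, so

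$$G^2-s^2\le\phi(\xi):=\xi\big(2t+(1-2t)\xi\big).$$

The second inequality in (10) gives $a\ge1-\sqrt{\phi(\xi)}$, and therefore

$$1-F(y)\le(1-t)\Big[(1+t)\sqrt{\phi(\xi)}-\xi-t\Big]. \tag{11}$$

Let $\nu=(1+t\sqrt{3+2t})/(1+t)>1$. This number satisfies $(1+t)\big(\nu+(1-2t)/\nu\big)=2$. By the inequality of arithmetic and geometric means,

$$2\sqrt{\phi(\xi)}\le\nu\xi+\frac{2t+(1-2t)\xi}{\nu}. \tag{12}$$

Substituting (12) into (11) cancels $\xi$ and leaves

$$1-F(y)\le(1-t)\,t\Big(\frac{1+t}\nu-1\Big)=\psi(t).$$

The last equality uses $(2+t-\sqrt{3+2t})(2+\sqrt{3+2t})=1+t\sqrt{3+2t}$. Hence $F(y)\ge1/\rho^*$.

(ii) Let $t\in(0,1)$ maximize $\psi$, and take $\xi=2t/(\nu^2-1+2t)\in(0,1)$, for which (12) is an equality. Put

$$\alpha=\xi,\qquad \beta=\phi(\xi)\in(0,1),\qquad a=1-\sqrt\beta,\qquad b=(1-\xi)^2,\qquad \lambda=1-t^2.$$

Then $F(a,0)\ge a+\sqrt\beta=1$ and $F(0,b)\ge\alpha+\sqrt b=1$. At variance $t^2b$, both elements of $\mathcal A$ give the value $t+(1-t)\xi$. Thus (11) is also an equality, and $F(\lambda a,(1-\lambda)b)=1-\psi(t)$. □

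### 4.3. Approximation algorithm

**Proposition 6.** *For each fixed $\rho>\rho^*$, problem (3) has a polynomial-time $\rho$-approximation algorithm that accesses $Z$ only through a linear optimization oracle.*

*Proof.* Scale the data to integers, multiplying means by a common factor and variances by its square. Let $z^*$ be optimal, with support $S^*$ and value $R^*$. One oracle call with weights $c+d+\hat c+\hat d$ finds a solution of value zero if one exists. We may therefore assume that $R^*\ge1$.

Let $M$ be one plus the sum of all entries of $c,d,\hat c,\hat d$. Fix a small rational $\epsilon\in(0,1)$.

*Case 1: $k\ge1/\epsilon$.* For $\nu>0$, let

$$\Phi(z,\nu)=\frac1{4\nu}+(c+\nu d)'z+\max_{S\subseteq\operatorname{supp}(z),\,|S|\le k}(\hat c+\nu\hat d)(S).$$

Since $\sqrt b=\inf_{\nu>0}(1/(4\nu)+\nu b)$, the minimax theorem gives $\inf_\nu\Phi(z,\nu)=\bar R(z)\ge R(z)$. For fixed $\nu$, minimizing $\Phi$ over $Z$ is a budgeted robust linear problem. It takes $|I|+1$ oracle calls (Bertsimas and Sim 2003).

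Solve this problem for every integer power $\nu$ of $1+\epsilon$ in $[1/(2M),2/\epsilon]$, and keep the pair $(z,\nu)$ with the least value. Three facts control the loss from the grid:

- $\Phi(z,\cdot)$ decreases on $(0,1/(2M)]$.
- Lowering $\nu$ to $1/\epsilon$ increases $\Phi$ by at most $\epsilon/4$.
- Rounding $\nu$ up to the grid multiplies $\Phi$ by at most $1+\epsilon$.

Together with Lemma 2, they give

$$R(z)\le(1+\epsilon)\big(\bar R(z^*)+\epsilon/4\big)\le(1+\epsilon)(1+2\epsilon)R^*.$$

*Case 2: $k<1/\epsilon$.* Guess $C=\max_{i\in S^*}\hat c_i$ and $D=\max_{i\in S^*}\hat d_i$, and discard the items that exceed either value. Note that $C\le R^*$ and $\sqrt D\le R^*$.

Divide $[0,C]\times[0,D]$ into a $\lceil k/\epsilon\rceil\times\lceil k/\epsilon^2\rceil$ grid of equal cells. Classify each item by the cell containing $(\hat c_i,\hat d_i)$. For each class, guess whether $S^*$ contains at least $k$ of its items. If it does not, guess those items and discard the rest of the class. For fixed $\epsilon$ there are polynomially many guesses, and we try them all.

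For the correct guess, the set $U$ of remaining items contains $S^*$. Define $F$ using

$$\mathcal A=\{(\hat c(S),\hat d(S)):S\subseteq U,\ |S|\le k\},$$

and put $y(z)=(c'z,d'z)$. Then $R(z)\le F(y(z))$ for every $z$ supported in $U$.

Each $S\subseteq U$ with $|S|\le k$ can be replaced by a subset of $S^*$ with the same number of items in each class. This changes $\hat c(S)$ by at most $\epsilon C$ and $\hat d(S)$ by at most $\epsilon^2D$. Hence

$$F(y(z^*))\le(1+2\epsilon)R^*. \tag{13}$$

We next compute an approximate convex Pareto set, in the sense of Diakonikolas and Yannakakis (2008). For each integer power $\nu$ of $1+\epsilon$ in $[1/(2M),2M]$, minimize $(c+\nu d)'z$ over the solutions supported in $U$. Large weights on the discarded items enforce this restriction. Let $\mathcal C$ be the set of solutions found.

By integrality, a minimizer for one $\nu\in(0,1/M]$ is a minimizer for all such $\nu$, and likewise for $\nu\ge M$. Thus every nonnegative linear function on $\mathbb R^2$ has, at some point of $y(\mathcal C)$, at most $1+\epsilon$ times its value at $y(z^*)$. By separation,

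$$(1+\epsilon)\,y(z^*)\in\operatorname{conv}y(\mathcal C)+\mathbb R^2_+.$$

So $(1+\epsilon)y(z^*)$ dominates a boundary point of this polygon, which lies on a segment between two points of $y(\mathcal C)$. Lemma 3(i), inequality (13) and $F((1+\epsilon)y)\le(1+\epsilon)F(y)$ show that some $z\in\mathcal C$ has

$$R(z)\le\rho^*(1+\epsilon)(1+2\epsilon)R^*.$$

Since $k$ is bounded, we can evaluate $R$ by enumeration and return the best solution over all guesses. In both cases, a sufficiently small $\epsilon$ gives ratio $\rho$. □

### 4.4. A matching lower bound

**Proposition 7.** *For each $\rho\in[1,\rho^*)$, it is NP-hard to approximate (3) within ratio $\rho$. This holds with $k=1$, with only two uncertain items, and on a fixed sequence of sets $Z_n$ whose convex hulls have compact formulations.*

*Proof.* Perturb the numbers in Lemma 3(ii) so that they are rational and $\lambda$ is dyadic. By continuity, we can do this and choose $\delta>0$ so that

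$$\min\{F((1-\delta)a,0),\ F(0,(1-\delta)b)\}>\rho\,F\big((\lambda+\delta)a,(1-\lambda)b\big). \tag{14}$$

Take $X_n$ from Proposition 3, and let $Z_n=\{(\mathbf 1-x,1,1):x\in V_{X_n}\}$. Give the last two items the deviations $(\alpha,0)$ and $(0,\beta)$, and give all other items none. Choose the nonnegative nominal data so that

$$c'z=aA_\omega(\mathbf 1-x),\qquad d'z=bB(\mathbf 1-x).$$

Then

$$R(z)=F\big(a(1-A_\omega(x)),\ b(1-B(x))\big).$$

In case (Y), the optimum is at most $F((\lambda+\delta)a,(1-\lambda)b)$. In case (N), it is at least the left side of (14). A $\rho$-approximation distinguishes the two cases. □

## 5. Conclusions

Unless $\mathrm P=\mathrm{NP}$, a compact formulation of a 0-1 polytope does not suffice to improve the ratios 4/5 and 1/2 by a constant. Unconditionally, it does not suffice to improve 5/4 by a constant with a polynomial-size semidefinite formulation. For the budgeted combinatorial problem (3), the ratio 5/4 can be lowered to any constant above $\rho^*\approx1.0377$, and to no constant below it unless $\mathrm P=\mathrm{NP}$. In particular, the Bertsimas–Sim theorem has no analogue for mean-risk objectives, even as an approximation scheme.

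Our hard polytopes are described with auxiliary variables. We have not shown that the same bounds hold for 0-1 polytopes with polynomially many facets. The threshold $\rho^*$ concerns the ordinary approximation ratio, and we leave open the threshold for the translated ratio of Atamtürk and Gómez.
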